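# Symmetrization of Coupled Constraints and PPA-Completeness of Fixed Points of Involutions of Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupled constraints on the whole space $\mathbb R^N$ are considered. Their graph is symmetric, and their sections are nonempty, convex and Lipschitz in the parameter. Finding an approximately feasible point of such constraints is proved to be PPA-complete. Hardness holds already for graphs of $C^2$ involutions with bounded derivatives, so the computational form of P. A. Smith's fixed point theorem for Lipschitz involutions of $\mathbb R^N$ is PPA-complete. The proof is an explicit symmetrization, which turns any Lipschitz Borsuk–Ulam or Brouwer problem on a cube into constraints of this kind in a higher dimension. Hardness on compact sets is not settled.

## 1 Statement of problem

An equilibrium problem with coupled constraints asks for a point $v^*$ such that

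$$v^*\in \operatorname{Argmin}\{\Phi(v^*,w)\mid g(v^*,w)\le 0,\ w\in\Omega_0\},\tag{1.1}$$

where $\Omega_0\subset\mathbb R^N$ is closed and convex. Put

$$M=\{(v,w)\in\Omega_0\times\Omega_0\mid g(v,w)\le0\},\qquad K(v)=\{w\mid (v,w)\in M\}.$$

Every solution is feasible, that is, $v^*\in K(v^*)$. For $\Phi\equiv0$ the converse also holds.

Antipin [1,2] introduced symmetric coupled constraints. In [1] symmetry is used in two forms. The symmetry of the set $M$ gives the saddle property of solutions when $\Phi$ is skew-symmetric. The identity $g(v,w)=g(w,v)$, together with convexity assumptions, underlies the convergence of a differential method. This raises two questions. Can an arbitrary problem be brought to a symmetric form? Does the symmetry of $M$ help to compute a solution? We answer both for symmetric constraints on $\Omega_0=\mathbb R^N$.

Below, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the maximum norm, $|\cdot|_1$ is the sum of the moduli of the coordinates, and $\pi$ is the Euclidean projection.

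**Definition 1** *A set $M\subset\mathbb R^N\times\mathbb R^N$ is a symmetric constraint with constant $L\ge1$ if its sections $K(v)$ are nonempty, closed and convex, and*

$$w\in K(v)\iff v\in K(w),\tag{1.2}$$

$$\operatorname{dist}(w,K(v'))\le L|v-v'|\qquad\forall v,v',\ \forall w\in K(v).\tag{1.3}$$

An example is the graph of an $L$-Lipschitz involution $\sigma$, that is, of a mapping with $\sigma(\sigma(v))=v$. Its feasible points are the fixed points of $\sigma$.

The *symmetric feasibility problem* SF has as input $N$ in unary, rational numbers $L\ge1$ and $\varepsilon\in(0,1]$, and a deterministic program describing a symmetric constraint with constant $L$. Given a rational $v$ and an integer $b\ge0$, the program returns a rational $w$ with

$$\operatorname{dist}(w,K(v))\le2^{-b},\qquad |w|\le L(1+|v|).$$

Its running time is bounded by a fixed polynomial, of sufficiently high degree, in $b$ and the lengths of $v$ and of the input. The task is to find a rational $v$ with

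$$\operatorname{dist}(v,K(v))\le\varepsilon.\tag{1.4}$$

We prove that SF is complete for the class PPA of Papadimitriou [3]. The conditions on the input are promised. Membership means a polynomial reduction to a problem in PPA that is correct on all inputs satisfying them. Our hardness reduction produces only such inputs, so it makes no use of violations of symmetry. The class PPA contains PPAD, the class of Brouwer's fixed point problem, and is strictly larger relative to an oracle [4].

The closest complexity results we know are the PPAD-completeness theorems for quasi-variational inequalities on compact sets [5,6], which do not impose (1.2). An involution with Lipschitz constant less than 2 has a fixed point that can be found by averaging [7]. By Smith's theorem [8,9], the fixed set of every continuous involution of $\mathbb R^N$ is nonempty and acyclic modulo 2. Finite dimension matters in such statements. In classical sequence spaces the ball is bi-Lipschitz equivalent to the sphere [10], and hence carries a Lipschitz involution without fixed points.

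Smith's theorem is also the main obstacle to a reduction. A hard instance may have exponentially many isolated solutions, whereas the fixed set of an involution is connected. We must therefore join all the solutions without creating any fixed point that is easy to find. Section 4 does this by means of lists of solutions. The passage to an involution in Section 5 is an explicit form of the telescope construction of Conner and Floyd [11] and Kister [12].

## 2 Symmetric convex functions

For comparison, we first record what the stronger form of symmetry gives. Suppose that $g(v,w)=g(w,v)$, that each component $g_i$ is convex and $L$-Lipschitz in $w$, and that all sections are nonempty. Put $H(v)=\max\{0,\max_i g_i(v,v)\}$ and assume the error bound

$$\operatorname{dist}(v,K(v))\le C\,H(v).\tag{2.1}$$

Let $w=\pi_{K(v)}(v)$ and $v_t=v+t(w-v)$, where $0\le t\le1$. By symmetry $g_i$ is convex in each variable, so

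$$g_i(v_t,v_t)\le(1-t)^2g_i(v,v)+2t(1-t)g_i(v,w)+t^2g_i(w,w).$$

Here $g_i(v,w)\le0$ and $g_i(w,w)\le g_i(w,v)+L|w-v|\le LC\,H(v)$. Hence

$$H(v_t)\le\big((1-t)^2+LCt^2\big)H(v).\tag{2.2}$$

Since $H$ is Lipschitz, (2.2) shows that its upper right derivative is at most $-2H$ along any $C^1$ solution of

$$\frac{dv}{dt}+v=\pi_{K(v)}(v).\tag{2.3}$$

Also $|\dot v|\le CH(v)$ by (2.1). This proves the following statement, which needs no convexity of $g(v,v)$.

**Property 1** *Under these assumptions every $C^1$ solution of (2.3) on $[0,\infty)$ converges to a feasible point, and $H(v(t))\le e^{-2t}H(v(0))$. Euler's method with step $1/(1+LC)$ multiplies $H$ by at most $LC/(1+LC)$ at each iteration.*

## 3 Reduction to odd mappings

Let $Q=[-1,1]^n$. The *Borsuk–Ulam problem* BU is given by a number $\varepsilon>0$ and a mapping $F:Q\to\mathbb R^n$. The mapping has Lipschitz constant $L_F\ge1$ in the maximum norm, satisfies $F(-x)=-F(x)$ on $\partial Q$, and can be evaluated to $b$ bits in polynomial time. The task is to find $x$ with $\|F(x)\|\le\varepsilon$.

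All grids are triangulated in the standard way. For the unit grid the simplices are cut out by the hyperplanes $x_i\in\mathbb Z$ and $x_i-x_j\in\mathbb Z$. This triangulation is centrally symmetric, and barycentric coordinates are found by sorting fractional parts.

Put $m=\lceil4L_F/\varepsilon\rceil$. At each point of $Q\cap m^{-1}\mathbb Z^n$ take an approximation $\tilde F$ with error at most $\varepsilon/4$. Give the point the label $\pm i$, where $|\tilde F_i|$ is largest and the sign is that of $\tilde F_i$. Ties are broken by a fixed rule. On the boundary, do this for one point of each antipodal pair, and give the other point the opposite approximation and label.

If $\|x-x'\|\le1/m$ and the labels of $x,x'$ are $+i,-i$, then

$$\|\tilde F(x)\|\le\tilde F_i(x)-\tilde F_i(x')\le L_F/m+\varepsilon/2.$$

So $x$ solves BU. Finding such a pair is Tucker's problem, which belongs to PPA [3,13,14].

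We use two known PPA-hard problems. In both, a circuit assigns labels that are opposite at antipodal boundary points.

1. The grid is $\{1,\dots,k\}^2$, with $k$ in binary, and the labels are $\pm e_1,\pm e_2$. Find two points at maximum-norm distance at most 1 with opposite labels [14].
2. The grid is $\{1,\dots,8\}^n$ and the labels lie in $\{-1,1\}^n$. Find points, pairwise at maximum-norm distance at most 1, whose labels take both signs in every coordinate [15].

Interpolate the labels linearly on simplices and rescale the grid to $Q$. The resulting mapping is odd on $\partial Q$, and its norm is at least $1/2$ on every simplex that contains no solution. We obtain

**Property 2** *BU belongs to PPA. With $\varepsilon=1/4$ it is PPA-hard for $n=2$, and also for variable $n$ with $L_F=O(n)$.*

The next reduction is a quantitative version of the classical construction of equivariant mappings from spheres into contractible spaces (see [16]).

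**Property 3** *SF reduces to BU in polynomial time.*

*Proof.* The function $D(v,w)=\operatorname{dist}(w,K(v))$ is convex and 1-Lipschitz in $w$, and $L$-Lipschitz in $v$. For $w'=\pi_{K(v)}(w)$ we have $D(w',v)=0$ by (1.2). Therefore

$$D(w,v)\le L\,D(v,w).\tag{3.1}$$

Put $\gamma=\varepsilon/(2L^{N+1})$. Take the outputs of the program, with accuracy $\gamma/2$, on the grid of step $\gamma/(2LN)$, and let $k(v)$ be their piecewise linear interpolant. Then

$$D(v,k(v))\le\gamma,\qquad |k(v)|\le L(2+|v|).$$

Define

$$E_t(v,w)=\begin{cases}\big(v,\ (1-4t)w+4tk(v)\big),&0\le t\le1/4,\\ \big((2-4t)v,\ k((2-4t)v)\big),&1/4\le t\le1/2.\end{cases}$$

By convexity, $D(E_t(v,w))\le\max\{D(v,w),\gamma\}$.

Write $(v,w)^\top=(w,v)$ and $S^j=\{x\in\mathbb R^{j+1}:|x|_1=1\}$. We construct mappings $\varphi_j:S^j\to\mathbb R^{2N}$ with $\varphi_j(-x)=\varphi_j(x)^\top$, starting from $\varphi_0(1)=(0,k(0))$. For $x=(x',t)\in S^j$ put

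$$\varphi_j(x)=\begin{cases}E_t\big(\varphi_{j-1}(x'/(1-t))\big),&0\le t\le1/2,\\ (0,k(0)),&t\ge1/2,\\ \varphi_j(-x)^\top,&t<0.\end{cases}$$

The pieces fit together continuously at $t=0$ and $t=1/2$. By induction and (3.1), $D(\varphi_j)\le L^{j+1}\gamma$, and both components of $\varphi_j$ have norm at most $(3L)^{j+1}$.

On the ball of radius $(3L)^{N+1}$, the Lipschitz constant of $k$ has a logarithm that is polynomial in the input length. Each level of the recursion multiplies the local Lipschitz constant by a factor of this size. So $\varphi_N$ has a local Lipschitz constant of polynomial bit length, and it can be evaluated to $b$ bits in polynomial time.

For $x\in[-1,1]^N$, normalize $(x,1-\|x\|)$ to a point of $S^N$. Let $(v,w)$ be the value of $\varphi_N$ there, and put $F(x)=v-w$. This mapping is Lipschitz and is odd on the boundary. If $\|F(x)\|\le\varepsilon/(4N)$, then

$$D(v,v)\le D(v,w)+|v-w|\le3\varepsilon/4.$$

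A sufficiently accurate rational approximation of $v$ satisfies (1.4). ∎

## 4 Lists of solutions

Fix an instance of BU, with the grid and labels of Section 3. We call a quantity *polynomial* if it is at most $C(nm)^C$ for an absolute constant $C$.

Call a face of the triangulation *complementary* if two of its vertices have opposite labels. Let $\Sigma$ be the set of barycentres of complementary $n$-simplices. Each point of $\Sigma$ yields a solution of BU.

We first move all zeros to $\Sigma$. The device is a relabelling of faces of the kind used in applications of Tucker's lemma [16].

**Property 4** *There are mappings $G:Q\to\mathbb R^n$ and $\chi:\mathbb R^n\to[0,1]$, with Lipschitz constant $\Lambda=4m(n+1)^2$ in the maximum norm, such that $G$ is odd on $\partial Q$ and*

$$|G(z)|_1+\chi(z)=1\qquad\forall z\in Q.\tag{4.1}$$

*The function $\chi$ equals 1 on $\Sigma$ and vanishes outside the interiors of complementary $n$-simplices. At a rational point both mappings can be evaluated exactly, in polynomial time, from $n+1$ labels.*

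*Proof.* Assign a vector $\ell(\Delta)$ to each face $\Delta$ as follows.

- If $\Delta$ is not complementary and has $k$ distinct labels, put $\ell(\Delta)=\pm e_k$. The sign is that of its label of least modulus. Here $k\le n$.
- If $\Delta$ is complementary and has dimension $k<n$, put $\ell(\Delta)=\pm e_{k+1}$. The sign is that of the first nonzero coordinate of its barycentre.
- If $\Delta$ is complementary and has dimension $n$, put $\ell(\Delta)=0$.

On the boundary $\ell(-\Delta)=-\ell(\Delta)$.

Nested faces $\Delta\subsetneq\Delta'$ never receive opposite nonzero vectors. If $\Delta'$ is not complementary, equal indices force equal sets of labels, and hence equal signs. If $\Delta'$ is complementary of dimension $k<n$, its index is $k+1$, while that of $\Delta$ is at most $k$.

Let $G$ and $\chi$ be affine on the simplices of the barycentric subdivision. Set $G=\ell(\Delta)$ at the barycentre of $\Delta$. Set $\chi=1$ on $\Sigma$, and $\chi=0$ at the other barycentres and outside $Q$. The vectors along a chain of faces do not cancel, which gives (4.1).

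Let $\lambda_0\ge\dots\ge\lambda_n$ be the barycentric coordinates of $z$ in a simplex of the original triangulation, and put $\lambda_{n+1}=0$. The face spanned by the first $k+1$ vertices has weight $(k+1)(\lambda_k-\lambda_{k+1})$. Each $\lambda_k$ is $2m$-Lipschitz. This gives both the constant $\Lambda$ and the evaluation rule. ∎

When $\chi(z)>0$, denote by $c(z)\in\Sigma$ the barycentre of the simplex containing $z$. The mapping $c$ is locally constant where it is defined.

For $\rho\ge0$ and $z\in\mathbb R^n$ put $a=\max\{\rho,\|z\|\}$ and

$$G_\rho(z)=aG(z/a),\qquad\chi_\rho(z)=a\chi(z/a),$$

with both values zero if $a=0$. These mappings are jointly Lipschitz in $(\rho,z)$ with a polynomial constant, and

$$|G_\rho(z)|_1+\chi_\rho(z)=\max\{\rho,\|z\|\}.\tag{4.2}$$

The mapping $G_0$ is odd. If $\|z\|\ge\rho$, then $G_\rho(z)=G_0(z)$ and $\chi_\rho(z)=0$.

Write $t_+=\max\{t,0\}$ and $[t]=\min\{t_+,1\}$. Let $T_a$ truncate each coordinate to $[-a,a]$.

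Put $d=n(n+2)$. A point of $\mathbb R^d$ is written as $x=(z_0,\dots,z_n,u)$, with all blocks in $\mathbb R^n$. We regard $z_0,\dots,z_n$ as a list of candidate solutions. Define

$$\tau x=(z_0,\dots,z_n,-u),\qquad\nu(x)=\max\{\chi(z_0),\dots,\chi(z_n),\|T_1u\|\}.$$

The function $\nu$ is $\Lambda$-Lipschitz and invariant under $\tau$. If $\tau x=x$ and $\nu(x)>0$, then some entry of the list lies in a complementary simplex.

**Property 5** *There is a mapping $\psi:\mathbb R^d\to[-1,1]^d$ with a polynomial Lipschitz constant such that*

$$\nu(\psi(x))=1\quad\text{for all }x,\qquad\psi(\tau x)=\tau\psi(x)\quad\text{if }\nu(x)\ge1/2.\tag{4.3}$$

*At a rational point it can be evaluated exactly, in polynomial time, from the labels.*

The idea is to vacate place 0 of the list. Its weight $\chi(z_0)$ is subtracted from all other weights, and its entry is copied into each place where the difference is negative. This loses every entry only when all differences vanish. Near that point we use the vector of differences as an argument of $G$. Wherever $G$ vanishes, a new solution is available for place 0. For small $\nu$, the role of the argument passes to $u$, and then no old entry is needed.

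*Proof.* **Definition of the mapping.** For $x\in\mathbb R^d$ put

$$r=\chi(z_0),\qquad h=\big(\chi(z_j)-r\big)_{j=1}^n,\qquad\bar u=T_1u,\qquad\zeta=(h,\bar u).$$

With $\nu=\nu(x)$, put

$$s=[4-8\nu],\qquad\alpha=[8\nu-2],\qquad\beta=(1/4-\nu)_+,\qquad\rho=\max\{r/8,\beta\}.$$

These parameters satisfy

$$s<1\Rightarrow\alpha=1,\qquad\alpha>0\Rightarrow\beta=0,\qquad\beta>0\Rightarrow s=1.\tag{4.4}$$

Since $1/4\le\beta+\nu\le\beta+r+\|\zeta\|\le9\rho+\|\zeta\|$, we also have

$$\max\{\rho,\|\zeta\|\}\ge1/40.\tag{4.5}$$

On $\mathbb R^n\times\mathbb R^n$ consider the block matrix

$$U_s=\begin{pmatrix}1-s&s\\-s&1-s\end{pmatrix}.$$

In the maximum norm, $U_s$ and $U_s^\top$ have norm 1, and their inverses have norm at most 2. Define

$$(p,q)=U_s\zeta,\qquad I=U_s^\top\big(G_\rho(p),q\big),\qquad O=\big(h,G_\beta(\bar u)\big),$$

$$(\xi,\omega)=O+T_{2(r-\|\zeta\|)_+}(I-O),$$

$$\eta_1=\big(\chi_\rho(p)-\|q\|\big)_+,\qquad\eta_2=\alpha\big(\min\{\|\zeta\|-r/4,\ 5r/4-\|\zeta\|\}\big)_+.$$

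Finally, let $\vartheta(t)=[400nt]$, and define $\psi(x)=(z_0',\dots,z_n',u')$ by

$$\begin{aligned}z_0'&=\vartheta(\eta_1)\,c(p/\rho)+\vartheta(\eta_2)\,c(z_0),\\ z_j'&=\vartheta(\xi_j)\,c(z_j)+\vartheta(-\xi_j)\,c(z_0),\qquad j=1,\dots,n,\\ u'&=T_1(400n\,\omega).\end{aligned}\tag{4.6}$$

A term with zero coefficient is understood to be zero.

**The mapping is well defined and Lipschitz.** If $\|\zeta\|\ge r$, then $(\xi,\omega)=O$. Hence $\chi(z_j)=0$ implies $\xi_j=-r\le0$. Likewise, $r=0$ implies $\xi_j\ge0$ and $\eta_2=0$. If $\eta_1>0$, then $\|p\|<\rho$ and $\chi(p/\rho)>0$. So every value of $c$ in (4.6) is defined and locally constant wherever its coefficient is positive.

All coefficients, and also $u'$, are obtained from bounded Lipschitz functions by a fixed number of vector operations. They therefore have polynomial Lipschitz constants.

Now let $f\ge0$ be Lipschitz, and let $a$ be locally constant on $\{f>0\}$ with $\|a\|\le1$. Then $fa$ has the same Lipschitz constant as $f$. Indeed, on a segment where $f>0$ the vector $a$ is constant, and any other segment can be split at a zero of $f$. Applying this to each term of (4.6) proves the Lipschitz bound. The formulas also give the evaluation rule.

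**Commutation with $\tau$.** If $\nu\ge1/2$, then $s=\beta=0$, and

$$p=h,\qquad q=\bar u,\qquad I=(G_\rho(h),\bar u),\qquad O=(h,G_0(\bar u)).$$

Replacing $u$ by $-u$ changes the sign of $\omega$. It leaves $\xi$, $\eta_1$, $\eta_2$, $p$ and $\rho$ unchanged. This proves the second relation in (4.3).

**The identity $\nu(\psi(x))=1$.** If $\eta_1>0$, then $\|p\|,\|q\|<\rho$, so $\|\zeta\|<2\rho$. If $\eta_2>0$, then $\rho=r/8$ by (4.4), and $\|\zeta\|>r/4=2\rho$. Thus each of $z_0',\dots,z_n'$ has at most one term with nonzero coefficient.

It now suffices to prove

$$\mu:=\max\{\eta_1,\eta_2,\|\xi\|,\|\omega\|\}\ge\frac1{400n},\tag{4.7}$$

because then either some $z_j'$ belongs to $\Sigma$ or $\|u'\|=1$. There are two cases.

*Case 1: $\beta>r/8$ or $\|\zeta\|\le r/2$.* We first check that $(\xi,\omega)=I$. If $\beta>r/8$, then $s=1$ and $\rho=\beta$, so $I=O$. Otherwise $\rho=r/8$, and (4.2) gives $\|I\|,\|O\|\le r/2$. Then $\|I-O\|\le r\le2(r-\|\zeta\|)$, so the truncation has no effect.

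It follows that $\|G_\rho(p)\|\le2\mu$, $\|q\|\le2\mu$ and $\chi_\rho(p)\le\eta_1+\|q\|\le3\mu$. By (4.2),

$$\max\{\rho,\|p\|\}\le(2n+3)\mu.$$

Hence $\max\{\rho,\|\zeta\|\}\le(4n+6)\mu\le10n\mu$, and (4.5) gives (4.7).

*Case 2: $\beta\le r/8$ and $\|\zeta\|>r/2$.* Now $\|\zeta\|>\rho$, so $\|\zeta\|\ge1/40$ by (4.5).

If $s<1$ and $\|\zeta\|<r$, then $\alpha=1$ and $\eta_2\ge r/4\ge1/160$.

Otherwise, either $(\xi,\omega)=O$, or $s=1$ and $I=(h,G_\rho(\bar u))$. In both situations $\xi=h$, and $\omega=G_0(\bar u)$ whenever $\|\bar u\|\ge\rho$. One of $\|h\|$ and $\|\bar u\|$ equals $\|\zeta\|$. So (4.2) gives $\mu\ge\|\zeta\|/n\ge1/(40n)$. ∎

We now smooth $\psi$, using the standard cover by shifted cubes so that few values are needed at each point.

**Property 6** *There is a $C^2$ mapping $\hat\psi:\mathbb R^d\to[-1,1]^d$, with polynomial bounds on its first two derivatives, such that*

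$$\nu(\hat\psi(x))\ge0.9\quad\text{for all }x,\qquad\hat\psi(\tau x)=\tau\hat\psi(x)\quad\text{if }\nu(x)\ge0.6.\tag{4.8}$$

*At a rational point it can be evaluated exactly, in polynomial time, from the labels.*

*Proof.* Choose a rational $\theta>0$, with $1/\theta$ polynomial, such that $\Lambda\theta\max\{1,\operatorname{Lip}\psi\}\le0.1$. Let $f:\mathbb R\to[0,1]$ be a 1-periodic, piecewise polynomial $C^2$ function. Require that it vanish near the integers and equal 1 at distance at least $1/(2d+2)$ from them. Its first two derivatives can be taken to be $O(d^2)$.

For $i=0,\dots,d$, tile $\mathbb R^d$ by cubes of side $\theta$, shifted by $\theta i/(d+1)$ in every coordinate. To a cube $P$ of the $i$-th tiling attach the function

$$f_P(x)=\prod_{j=1}^d f\Big(\frac{x_j}{\theta}-\frac i{d+1}\Big)\quad(x\in P),\qquad f_P(x)=0\quad(x\notin P).$$

Each coordinate makes a factor less than 1 for at most one value of $i$. Hence $\sum_Pf_P\ge1$.

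Add to this family the reflected cubes $\tau P$, with functions $f_P\circ\tau$. Let $x_P$ be the centre of $P$, and put

$$\hat\psi(x)=\sum_Pf_P(x)\psi(x_P)\Big/\sum_Pf_P(x).$$

At most $2d+2$ terms are nonzero at any point, and their centres lie within $\theta$ of that point. This gives the derivative bounds and the evaluation rule. Since the family is invariant under $\tau$, (4.8) follows from (4.3) and the choice of $\theta$. ∎

## 5 Symmetrization of constraints

**Theorem 1** *Let $F:Q\to\mathbb R^n$ be odd on $\partial Q$, with Lipschitz constant $L_F\ge1$. Let $\varepsilon>0$, $m=\lceil4L_F/\varepsilon\rceil$ and $N=2n(n+2)$. There are a polynomial number $A\ge1$ and a $C^2$ involution $\sigma$ of $\mathbb R^N$ with the following properties.*

1. *The Euclidean norms of $\sigma(0)$ and of the first two derivatives of $\sigma$ are at most $A$ on the whole space.*
2. *For rational $v$, the value $\sigma(v)$ can be computed to $b$ bits in time polynomial in $n$, $\log m$, $b$ and the length of $v$, given access to the labels of Section 3.*
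3. *From any rational $v$ with $|\sigma(v)-v|\le1/A$ one can compute, in such time, a point $x\in Q$ with $\|F(x)\|\le\varepsilon$.*

*Proof.* Write $v=(x,y)\in\mathbb R^d\times\mathbb R^d$ and $\tau v=(\tau x,\tau y)$. Let $B_a=\{v:\|v\|\le a\}$, and put

$$R_0=8N+1,\qquad\delta=\frac1{10\Lambda R_0},\qquad R=\frac{8N}\delta.$$

Take a piecewise polynomial $C^2$ function $\kappa_0:\mathbb R\to[0,1]$ that equals 1 on $[-1/2,1/2]$, vanishes outside $(-1,1)$ and satisfies $|\kappa_0'|\le4$. Put $\kappa(v)=\prod_i\kappa_0(v_i/R)$. This function is $\delta/2$-Lipschitz, equals 1 on $B_{R_0}$, and vanishes outside $B_R$. Define

$$\Theta(x,y)=\big(\delta y+\kappa(x,y)\hat\psi(x),\ \delta x\big).\tag{5.1}$$

The equation $\Theta(x,y)=(x',y')$ means that $x=y'/\delta$ and

$$y=\big(x'-\kappa(x,y)\hat\psi(x)\big)/\delta.\tag{5.2}$$

The right-hand side is a contraction in $y$ with factor $1/2$. So $\Theta$ is a $C^2$ diffeomorphism, and the first two derivatives of $\Theta$ and $\Theta^{-1}$ have polynomial bounds. Outside $B_R$ it coincides with the similarity $\Theta_0(x,y)=\delta(y,x)$.

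Let

$$W=\{(x,y)\in B_{R_0}\mid\nu(x)\ge0.6\}.$$

If $v\in B_{R_0}$, the first block of $\Theta v$ lies within $1/(10\Lambda)$ of $\hat\psi(x)$. By (4.8), its value of $\nu$ is at least $0.8$. Also $\|\Theta v\|\le1.1$. Thus

$$\Theta(B_R)\subset B_{R_0},\qquad\Theta(B_{R_0})\subset\operatorname{int}W.\tag{5.3}$$

Moreover, $\tau W=W$, and $\Theta\tau=\tau\Theta$ on $W$ by (4.8).

Every orbit of $\Theta$ enters $W$ and stays there. More precisely, $\Theta^Jv\in W$, where $J-2$ is the least integer $l\ge0$ with $\delta^l\|v\|\le R$. Define

$$\sigma(v)=\Theta^{-j}\tau\Theta^jv\qquad\text{for any }j\ge0\text{ with }\Theta^jv\in W.\tag{5.4}$$

Commutation on $W$ shows that the value does not depend on $j$. We have $\Theta^j\sigma(v)=\tau\Theta^jv\in W$, so the same $j$ serves for $\sigma(v)$, and $\sigma(\sigma(v))=v$. It follows that $v$ and $\sigma(v)$ have the same time of first entry into $W$.

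*Proof of assertion 1.* Let $j$ be this first entry time, and put $k=(j-2)_+$. By (5.3), the points $\Theta^lv$ and $\Theta^l\sigma(v)$ lie outside $B_R$ for $0\le l<k$. Therefore $\Theta^k=\Theta_0^k$ near $v$ and near $\sigma(v)$.

Since $\Theta^{j+1}v\in\operatorname{int}W$, formula (5.4) with exponent $j+1$ holds throughout a neighbourhood of $v$. So $\sigma$ is $C^2$ there, and near $v$

$$\sigma=\Theta_0^{-k}\circ\big(\Theta^{-i}\tau\Theta^i\big)\circ\Theta_0^k,\qquad i=j+1-k\le3.$$

Conjugation by $\Theta_0^k$ preserves the norm of the first derivative and multiplies that of the second by $\delta^k$. Both derivatives of $\sigma$ thus have polynomial bounds that do not depend on $v$. The norm of $\sigma(0)=\Theta^{-1}\tau\Theta(0)$ is also polynomial.

*Proof of assertion 2.* Use (5.4) with exponent $J=O(\log(2+\|v\|))$, and evaluate $\Theta^{-1}$ by iterating (5.2). Each of the $2J$ mappings multiplies errors by at most a polynomial factor. A precision of $O(b+J\log(2nm))$ bits is therefore sufficient.

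*Proof of assertion 3.* Take $j$ and $k$ as above. The first $k$ steps are the same linear contractions for $v$ and for $\sigma(v)$, and at most two steps remain. Hence

$$\|\tau\Theta^jv-\Theta^jv\|=\|\Theta^j\sigma(v)-\Theta^jv\|\le\max\{1,\operatorname{Lip}\Theta\}^2\,\|\sigma(v)-v\|.$$

Choose $A$ so large that the right-hand side is at most 1 whenever $|\sigma(v)-v|\le1/A$. The first block $(z_0,\dots,z_n,u)$ of $\Theta^jv$ then has $\|u\|\le1/2$ and $\nu\ge0.6$. So $\chi(z_i)\ge0.6$ for some $i$.

Compute all points $\Theta^lv$, $l\le J$, with error at most $1/(2\Lambda)$, and evaluate $\chi$ at the entries of their lists. At least one value is positive. It identifies a complementary simplex, and hence a solution of BU. ∎

**Theorem 2** *The problem SF is PPA-complete. It is PPA-hard both for $N=16$, with $L$ and $\varepsilon$ written in binary, and for variable $N$, with $L$ and $1/\varepsilon$ bounded by a polynomial in $N$. In each regime hardness holds for each of the following classes of constraints:*

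1. *graphs of $C^2$ involutions with first two derivatives bounded by $L$;*
2. *constraints given by one inequality $g(v,w)\le0$, where $g$ is $C^2$, $g(v,w)=g(w,v)$, and every section satisfies Slater's condition. The function $g(v,\cdot)$ is convex on a ball containing the section, but is not required to be convex on the whole space.*

*Proof.* Membership follows from Properties 2 and 3. For hardness, apply Theorem 1 to the two hard families of Property 2. The case $n=2$ gives $N=16$. In the other family $m=O(n)$, so $A$ is bounded by a polynomial in $N$.

Take $L=8A$ and accuracy $1/(2A)$ in SF, and let the program approximate $\sigma(v)$. Its growth condition follows from $|\sigma(v)|\le A(1+|v|)$. The choice $K(v)=\{\sigma(v)\}$ proves hardness for the first class.

For the second class put $\gamma=1/(2A^2)$ and

$$S(v,w)=|w-\sigma(v)|^2+|v-\sigma(w)|^2,\qquad g=S-\gamma^2.$$

The function $g$ is symmetric, and $g(v,\sigma(v))=-\gamma^2<0$. On the ball $|w-\sigma(v)|\le2\gamma$ we have $|\sigma(w)-v|\le2A\gamma$. The Hessian of $S$ in $w$ has eigenvalues at least $2-4A^2\gamma=0$ there. The section $K(v)$ lies within distance $\gamma$ of $\sigma(v)$, so it is convex.

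To check (1.3), let $w\in K(v)$ and $a=|v-v'|\le\gamma/A$. Then

$$|w-\sigma(v')|\le2\gamma,\qquad\sqrt{S(v',w)}\le\gamma+2Aa.$$

If $w\notin K(v')$, put $t=\gamma^2/S(v',w)$ and $w'=\sigma(v')+t(w-\sigma(v'))$. Convexity gives $w'\in K(v')$. Also $1-t\le4Aa/\gamma$, so $|w-w'|\le8Aa$. Larger distances are treated by subdividing the segment from $v$ to $v'$.

Finally, $\operatorname{dist}(v,K(v))\le1/(2A)$ implies $|v-\sigma(v)|\le1/A$, so assertion 3 of Theorem 1 applies. ∎

We can now symmetrize problem (1.1) itself. Let $\Omega_0=Q$, let the sections be nonempty, closed and convex, and let $\Phi$ be convex and differentiable in $w$. The solutions are then the fixed points of

$$f(v)=\pi_{K(v)}\big(v-\nabla_w\Phi(v,v)\big).$$

**Corollary 1** *Suppose that $f$ has Lipschitz constant $L\ge1$ in the maximum norm, and let $0<\varepsilon\le1$. No symmetry or monotonicity is assumed. There is a symmetric constraint on $\mathbb R^{2n(n+2)}$, computable from values of $f$, whose constant $A$ is polynomial in $n$, $L$ and $1/\varepsilon$. Each of its $1/A$-feasible rational points yields, in polynomial time, a point $v\in Q$ with $\|v-f(v)\|\le\varepsilon$.*

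*Proof.* Apply Theorem 1, with accuracy $\varepsilon/6$, to

$$F(x)=x-\tfrac12\big[2-2\|x\|\big]\,f(T_1(2x)).$$

This mapping is $(L+2)$-Lipschitz and equals $x$ on $\partial Q$. If $\|F(x)\|\le\varepsilon/6$, then $\|x\|\le1/2+\varepsilon/6$. So $v=T_1(2x)$ is within $\varepsilon/3$ of $2x$, and the factor in brackets is within $\varepsilon/3$ of 1. Hence $\|v-f(v)\|\le\varepsilon$. ∎

The same proof applies to every Lipschitz mapping $f:Q\to Q$.

Theorem 2 also shows that symmetry and convexity must hold for the same function in Property 1. For our involutions, the function $|w-\sigma(v)|$ meets all assumptions of that property except symmetry. Its symmetric part, in the sense of the splitting in [1], defines the same set and meets all the assumptions except convexity in $w$. Thus either assumption without the other leaves a PPA-hard problem, even with polynomial constants. This does not conflict with the convergence theorem of [1], which assumes both.

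The construction uses the unboundedness of $\Omega_0$ in an essential way. On a cube, interpolating a selection of $K$ reduces feasibility to Brouwer's problem, so PPA-hardness there would imply PPA = PPAD. We have not decided whether symmetric feasibility on a cube is PPAD-hard.

## References

[1] A.S. Antipin, Differential equations for equilibrium problems with coupled constraints, Nonlinear Analysis 47, 1833–1844, 2001.

[2] A.S. Antipin, Solution methods for variational inequalities with coupled constraints, Zhurnal Vychisl. Mat. i Mat. Fiz. 40, no. 9, 1291–1307, 2000 (in Russian).

[3] C.H. Papadimitriou, On the complexity of the parity argument and other inefficient proofs of existence, J. Comput. System Sci. 48, 498–532, 1994.

[4] P. Beame, S. Cook, J. Edmonds, R. Impagliazzo, T. Pitassi, The relative complexity of NP search problems, J. Comput. System Sci. 57, 3–19, 1998.

[5] B.M. Kapron, K. Samieefar, The computational complexity of variational inequalities and applications in game theory, arXiv:2411.04392, 2024.

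[6] M. Bernasconi, M. Castiglioni, A. Celli, G. Farina, Improved hardness results for min-max optimization with coupled constraints, arXiv:2411.03248, 2024.

[7] K. Goebel, E. Złotkiewicz, Some fixed point theorems in Banach spaces, Colloq. Math. 23, 103–106, 1971.

[8] P.A. Smith, Fixed-point theorems for periodic transformations, Amer. J. Math. 63, 1–8, 1941.

[9] G.E. Bredon, Introduction to Compact Transformation Groups, Academic Press, New York, 1972.

[10] Bi-Lipschitz homeomorphisms between the unit ball and the unit sphere of classical sequence spaces, preprint, arXiv:2612.36990, 2026.

[11] P.E. Conner, E.E. Floyd, On the construction of periodic maps without fixed points, Proc. Amer. Math. Soc. 10, 354–360, 1959.

[12] J.M. Kister, Examples of periodic maps on Euclidean spaces without fixed points, Bull. Amer. Math. Soc. 67, 471–474, 1961.

[13] R.M. Freund, M.J. Todd, A constructive proof of Tucker's combinatorial lemma, J. Combin. Theory Ser. A 30, 321–325, 1981.

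[14] J. Aisenberg, M.L. Bonet, S. Buss, 2-D Tucker is PPA complete, J. Comput. System Sci. 108, 92–103, 2020.

[15] A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos, Constant inapproximability for PPA, Proc. 54th ACM Symposium on Theory of Computing, 1010–1023, 2022.

[16] J. Matoušek, Using the Borsuk–Ulam Theorem, Springer, Berlin, 2003.
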